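# ROUNDED INTEGER-VALUED AUTOREGRESSIONS OF GROWING AND INFINITE ORDER: AN ENTROPY THRESHOLD FOR ESTIMATION AT TYPICAL PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to factors $n^{o(1)}$, how accurately the coefficients of a **RINAR(p)** process can be estimated from $n$ observations, for every sequence of orders $1\le p\le\infty$. The process starts from zero, and its noise is centered and light-tailed, with a mild lower bound on the probability of each integer. The parameter is typical for the uniform measure on a box $|\alpha_j|\le a_j$, where $a_j\asymp j^{-s}$, $s>2$ and $\sum_{j\ge1} a_j<1$.

Up to logarithmic order, adding lags makes estimation easier. No polynomial rate is possible when $p=o(\log n)$. When $p\sim\beta\log n$, the optimal Euclidean error is $n^{-\kappa(\beta)}$, where $\kappa$ is an explicit function of the Rényi entropies of the noise. The exponent equals $1$ exactly when $\beta\ge1/H$, with $H$ the Shannon entropy. The error then follows $p/n$ until it saturates at $n^{-(2s-1)/(2s+1)}$, so the infinite-order model is estimated faster than $n^{-1/2}$. Least squares on a fine grid, with a cap on the number of fitted lags, attains all these rates. For $p=n^{o(1)}$ they are also attained by solving $O(\log n)$ linear programs.

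**AMS classification code:** Primary 62M10, secondary 62G20.

# 1 Introduction.

Autoregressive modelling of counts developed around the **INAR** processes of Al-Osh & Alzaid [2] (1987) and Du & Li [6] (1991), in which binomial thinning replaces multiplication. Binomial thinning allows neither negative coefficients nor negative observations. Kachour & Yao [10] (2009) for $p=1$, and Kachour [8] (2009) for general $p$, removed both restrictions with the **RINAR(p)** model

$$X_t=\Big\langle\lambda+\sum_{j=1}^p\alpha_jX_{t-j}\Big\rangle+\varepsilon_t,\qquad t\ge1. \tag{1}$$

Here $\langle\cdot\rangle$ is the nearest integer, and the noise $(\varepsilon_t)$ is i.i.d., centered and integer-valued.

For a fixed order, Kachour [8] proved that least squares is consistent as soon as one coefficient is irrational. When all the coefficients are rational, $\lambda$ is determined only up to an interval. He asked whether a larger order shortens this interval, and observed that it can. Later work has mostly treated the discontinuity in (1) as a defect and modified the model; see Kachour [9] (2014), Liu & Yuan [11] (2013) and Weiß & Zhu [16] (2024).

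This paper answers the statistical form of Kachour's question: how accurately can the coefficients be estimated, and how does the answer depend on the order?

The data locate the parameter only with respect to the hyperplanes $\lambda+\alpha\cdot x\in\mathbb Z+\frac12$, where $x$ is an observed lag vector. A second visit to $x$ brings no new hyperplane. So the effective sample size is the number of *distinct* lag vectors, which grows with $p$. We prove that the optimal error is, up to $n^{o(1)}$,

$$\frac{\text{number of lags worth fitting}}{\text{number of distinct lag vectors}},$$

and we compute both quantities. The result holds for light-tailed noise of full support and for typical parameters under a polynomial envelope (Assumption [H] below). In this setting no polynomial rate is possible for a fixed order. In contrast, the whole coefficient sequence of a **RINAR(∞)** process is estimated with error smaller than $n^{-3/5}$. The real **AR(p)** model, with its familiar error $\sqrt{p/n}$, behaves in the opposite way.

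Discontinuities are a known source of fast rates. Chan [5] (1993) obtained the rate $1/n$ for the threshold of a threshold autoregression. Related rates hold for reconstruction from quantized measurements (Goyal, Vetterli & Thao [7], 1998) and for classification with bounded noise (Massart & Nédélec [13], 2006). The number of distinct blocks in an i.i.d. string is also well studied; see Ahmadi & Ward [1] (2020). To our knowledge, model (1) has not been studied for growing or infinite order.

Its design lies on a lattice, so we must first prove that the linear predictor comes close to the thresholds at the right frequency. We do this by averaging over the parameter, as is done for random subset sums (Lueker [12], 1998) and Bernoulli convolutions (Solomyak [15], 1995). The obstacle is that the design is generated by the same parameter, through a discontinuous feedback. We overcome it by bounding the law of about $\log n$ consecutive observations, above and below, by objects chosen from a fixed countable family. No mixing property is used.

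Section 2 describes the lag vectors of the process. Section 3 gives the rate of least squares and the matching lower bound. Section 4 presents a numerical method, and Section 5 contains the proofs.

## 1.1 Some notations

Let $q$ be the law of $\varepsilon_t$. The letters $c,C$ denote positive constants that do not depend on $n$, $p$ or $t$ and may change from line to line.

**Assumption [H]**

1. The noise is centered and, for some $\gamma\ge1$, $\ \exp(-C(1+|x|)^\gamma)\le q(x)\le Ce^{-c|x|}$ for all $x\in\mathbb Z$.
2. The parameter $\theta=(\lambda,\alpha_1,\alpha_2,\dots)$ lies in $\Theta=\prod_{j\ge0}[-a_j,a_j]$. Here $a_0>0$, $\ cj^{-s}\le a_j\le Cj^{-s}$ for $j\ge1$ with $s>2$, and $\bar a=\sum_{j\ge1}a_j<1$.
3. $X_t=0$ for $t\le0$.

The first condition covers the difference of two i.i.d. Poisson variables, which is the noise simulated in [8]. The inequality $\bar a<1$ gives the stability condition of [8].

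The order $p=p_n\in\{1,2,\dots,\infty\}$ is an arbitrary sequence. We write $\theta^{(p)}$ and $\alpha^{(p)}$ for the parameter and the coefficient sequence with the lags beyond $p$ set to zero. The law of (1) is $\mathbb P_\theta$, and $\mathcal F_t=\sigma(X_1,\dots,X_t)$.

Let $\Pi$ be the product of the uniform laws on the factors of $\Theta$. Under $\mathbb P$, the parameter has law $\Pi$ and is independent of the noise. An event holds *with high probability* (w.h.p.) if its $\mathbb P$-probability tends to $1$. Equivalently, its $\mathbb P_\theta$-probability tends to $1$ uniformly outside sets of parameters whose $\Pi$-measure tends to $0$. This is the meaning of "typical". Some exceptions are unavoidable, since the model is not identifiable everywhere.

Let $|u|_{\mathbb T}$ be the distance from $u$ to $\mathbb Z$. Put $L=\log n$ and

$$U_t=\lambda+\sum_{j=1}^p\alpha_jX_{t-j},\qquad D_t=|U_t-\tfrac12|_{\mathbb T}.$$

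Whatever the convention for halves, $\langle U_t+v\rangle\ne\langle U_t\rangle$ implies $D_t\le|v|$.

Next, define

$$H=-\sum_xq(x)\log q(x),\qquad S(u)=\sum_xq(x)^u,\qquad \kappa(\beta)=\min_{0<u\le1}\{u+\beta\log S(u)\}, \tag{2}$$

with $\kappa(\infty)=1$. The Rényi entropy of order $u$ is $\log S(u)/(1-u)$. The function $\log S$ is convex, tends to infinity at $0$, and has slope $-H$ at $1$. Hence $\kappa$ is positive, continuous and nondecreasing on $]0,\infty[$, $\ \kappa(0+)=0$, and $\kappa(\beta)=1$ if and only if $\beta H\ge1$.

The two quantities governing the error are

$$N=n^{\kappa(p/L)},\qquad k=\min\{p,\lfloor n^{2/(2s+1)}\rfloor\}. \tag{3}$$

Finally, let $Z_t=(1,X_{t-1},\dots,X_{t-k})$. For $\delta\in\mathbb R^{k+1}$ set $\|\delta\|^2=\delta_0^2/k+\sum_{j=1}^k\delta_j^2$.

**Lemma 1.** *Assume [H]. For all $\theta$, $p$ and deterministic weights $0\le w_t\le1$,*

$$\mathbb E_\theta\exp\Big(c\sum_tw_t|X_t|\Big)\le\exp\Big(C\sum_tw_t\Big).$$

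*In particular $\mathbb E_\theta X_t^2\le C$, and the event $\Omega_n=\{\max_{t\le n}|X_t|\le L^2\}$ holds w.h.p.*

# 2 Lag vectors of the RINAR(p) process.

Let $\mathcal T$ be the set of times $t\le n$ at which the value $Z_t$ appears for the first time. The first proposition bounds the number of distinct lag vectors that come close to a threshold.

**Proposition 1.** *Assume [H]. Let $\eta>0$ and let $w=w_n\ge1/N$ be deterministic. Then w.h.p.*

$$\#\{t\in\mathcal T:D_t\le w\}\le wNn^\eta.$$

*If $p=O(\log n)$, this holds for every deterministic sequence $w_n>0$.*

The second proposition is a converse, uniform over all directions. We say that $\delta\in\mathbb R^{k+1}$ *crosses at time $t$* if a point of $\mathbb Z+\frac12$ lies strictly between $\theta^{(k)}\cdot Z_t$ and $(\theta^{(k)}+\delta/2)\cdot Z_t$. In that case $\theta^{(k)}$ and $\theta^{(k)}+\delta$ give different rounded predictors.

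**Proposition 2.** *Assume [H]. Let $\eta>0$ and let $\rho=\rho_n\in[n^{2\eta}k/N,1]$ be deterministic. Then w.h.p., for every $\delta$ with $\|\delta\|\ge\rho$, there are at least $\rho Nn^{-\eta}$ times $t\in\mathcal T$ at which $\delta$ crosses and $|\delta\cdot Z_t|\ge\|\delta\|n^{-\eta}$.*

Taking $w=1$ and $\rho=1$ shows that $|\mathcal T|=Nn^{o(1)}$ in probability. (The lower bound is trivial when $N=n^{o(1)}$.) Thus $N$ is essentially the number of distinct lag vectors.

# 3 Estimation of parameters

Let $\Theta_k=\prod_{j=0}^k[-a_j,a_j]$ and let $\Gamma=\Theta_k\cap n^{-3}\mathbb Z^{k+1}$. We consider least squares with $k$ lags, computed to precision $n^{-3}$:

$$\hat\theta_n=(\hat\lambda_n,\hat\alpha_n)\in\arg\min_{\vartheta\in\Gamma}\varphi_n(\vartheta),\qquad\varphi_n(\vartheta)=\frac1n\sum_{t=1}^n\big(X_t-\langle\vartheta\cdot Z_t\rangle\big)^2.$$

Coefficients beyond lag $k$ are estimated by zero. The estimator does not use the noise law. For $p\le n^{2/(2s+1)}$, $\varphi_n$ is the contrast of [8].

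## 3.1 Rate of the least squares estimator

**Theorem 1.** *Assume [H]. For every sequence of orders and every $\eta>0$, w.h.p.*

$$\|\hat\alpha_n-\alpha^{(p)}\|_2+\frac{|\hat\lambda_n-\lambda|}{\sqrt k}\le n^\eta\,\frac kN.$$

*If $p=n^{o(1)}$, the same bound holds for every minimizer of $\varphi_n$ over $\Theta_k$.*

## 3.2 A lower bound for all estimators

**Theorem 2.** *Assume [H]. Let $\tilde\alpha_n$ be any estimator based on $X_1,\dots,X_n$. It may use the order, the noise law and $\Pi$. For every sequence of orders and every $\eta>0$, w.h.p.*

$$\|\tilde\alpha_n-\alpha^{(p)}\|_2\ge n^{-\eta}\,\frac kN.$$

Both theorems concern typical parameters, so together they give the optimal error.

| Order | Optimal error for $\alpha^{(p)}$, up to $n^{o(1)}$ |
|---|---|
| $p=o(\log n)$ | $1$ (no polynomial rate) |
| $p\sim\beta\log n$, $\ 0<\beta<1/H$ | $n^{-\kappa(\beta)}$, with $0<\kappa(\beta)<1$ |
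| $H^{-1}\log n\le p\le n^{2/(2s+1)}$ | $p/n$ |
| $n^{2/(2s+1)}\le p\le\infty$ | $n^{-(2s-1)/(2s+1)}$ |

The exponent in the second row and the threshold $H^{-1}\log n$ depend on the noise law alone. We do not determine the factors $n^{o(1)}$.

# 4 A numerical method

The contrast $\varphi_n$ is piecewise constant, and the dichotomous search of [8] is not known to find its minimum. For $p=n^{o(1)}$, a range that contains the whole entropy transition, convex optimization reaches the optimal exponent. We combine the matching loss of Auer, Herbster & Warmuth [3] (1996) with localization near the thresholds, which Awasthi, Balcan & Long [4] (2017) used for halfspaces.

Let $\Psi(u)=\int_0^u\langle v\rangle\,dv=\max_{j\in\mathbb Z}(ju-j^2/2)$. For $B\subset\mathcal T$ put

$$\Phi_B(\vartheta)=\sum_{t\in B}\big\{\Psi(\vartheta\cdot Z_t)-X_t\,\vartheta\cdot Z_t\big\}.$$

Minimizing $\Phi_B$ over $\Theta_k$ is a linear program, whose size is polynomial in $n$ on $\Omega_n$. The algorithm is as follows.

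1. Set $B_0=\mathcal T$.
2. For $i=0,\dots,\lceil\log_2n\rceil$, minimize $\Phi_{B_i}$ over $\Theta_k$. Round the minimizer towards zero to a point $\vartheta_i\in\Gamma$, and set
$$B_{i+1}=\{t\in\mathcal T:|\vartheta_i\cdot Z_t-\tfrac12|_{\mathbb T}\le2^{-i-1}\}.$$
3. Return the iterate $\check\theta_n$ with the smallest value of $\sum_{t\in\mathcal T}(X_t-\langle\vartheta_i\cdot Z_t\rangle)^2$.

**Theorem 3.** *Assume [H] and $p=n^{o(1)}$. For every $\eta>0$, w.h.p. $\|\check\theta_n-\theta^{(p)}\|_2\le n^\eta/N$.*

# 5 Proofs

By passing to subsequences, it is enough to treat three regimes.

- **(R0)** $p/L\to0$. Then $k=p$ and $1\le N\le n^{o(1)}$.
- **(R1)** $p/L\to\beta\in\,]0,\infty[$. Then $k=p$ and $N=n^{\kappa(\beta)+o(1)}$.
- **(R2)** $p/L\to\infty$. Then $N=n$ and $k/L\to\infty$.

We take $n$ large throughout. In all regimes $k\le n^{2/5}$.

For a window length $m$, write $W_t=(X_{t-1},\dots,X_{t-m})$, and $\alpha\cdot x=\sum_{j\le m}\alpha_jx_j$ for $x\in\mathbb Z^m$. We extend the i.i.d. noise to $t\le0$, where it has no effect on the process.

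**Proof of Lemma 1**

Let $\psi_i\ge0$ be the Taylor coefficients of $(1-\sum_{j\ge1}a_jz^j)^{-1}$. Their sum is $(1-\bar a)^{-1}$. By induction,

$$|X_t|\le\sum_{i=0}^{t-1}\psi_i\big(a_0+\tfrac12+|\varepsilon_{t-i}|\big).$$

Hence $\sum w_t|X_t|\le\sum w_i'(a_0+\frac12+|\varepsilon_i|)$, where $w_i'\le C$ and $\sum w_i'\le C\sum w_t$. The result follows from independence and the bound $\mathbb Ee^{y|\varepsilon_1|}\le e^{Cy}$ for small $y\ge0$. $\square$

The next lemma says that the noise in a window nearly determines the observations in it, even when the parameter and the earlier past are unknown.

**Lemma 2.** *Let $\eta,R>0$. There is a set $\Theta'$ with $\Pi(\Theta')\ge1-\eta$ and, for all large $m$ and all $\mathbf e\in\mathbb Z^m$, a list $\mathcal L_m(\mathbf e)\subset\mathbb Z^m$ of at most $e^{\eta m}$ words, not depending on $\theta,p,t$, such that*

$$\mathbb P_\theta\big(W_t\notin\mathcal L_m(\varepsilon_{t-1},\dots,\varepsilon_{t-m})\big)\le e^{-Rm}\qquad(\theta\in\Theta',\ p\ge m,\ t\ge1).$$

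**Proof of Lemma 2**

We choose in turn a large $M$ depending on $R$, a small $\zeta>0$ and a large integer $b$. Put $K=Mb/\zeta$. Then choose $\sigma\in\,]0,\frac14[$ so small that

$$\Theta'=\Big\{\theta:\Big|\sum_{j\le b}\alpha_jv_j\Big|_{\mathbb T}>4\sigma\ \text{ for all }v\in\mathbb Z^b\text{ with }0<\|v\|_\infty\le2K\Big\}$$

has measure at least $1-\eta$.

Since $\Theta$ is compact in $\ell^1$, it has a finite $\sigma/K$-net $\mathcal V$ whose points have a bounded number $J_0$ of lags. Choose $\vartheta\in\mathcal V$ within $\sigma/K$ of $\theta^{(p)}$, and put $\hat U_i=\vartheta_0+\sum_{j\ge1}\vartheta_jX_{i-j}$. By Lemma 1, with probability at least $1-e^{-Rm}$,

$$\sum_{i=t-m}^{t-1}|X_i|\le Mm,\qquad\sum_{i=t-m}^{t-1}|\hat U_i-U_i|\le\frac\sigma KMm. \tag{4}$$

We count the words that are compatible with (4) and with a given noise word.

First record $\vartheta$ and the number of nonpositive times in the window. Cut the rest of the window into blocks of length $b$. Call a block *irregular* if it is incomplete, or meets the first $J_0$ positions, or contains a position $i$ with $|X_i|>K$ or $|\hat U_i-U_i|>\sigma$. By (4), irregular blocks cover at most $3\zeta m$ positions for large $m$.

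Record the locations of these blocks, in at most $2^{m/b+1}$ ways, and record their contents. An $\ell^1$-ball of radius $Mm$ in $\mathbb Z^d$ has at most $2^d\binom{\lfloor Mm\rfloor+d}{d}$ points. For $d\le3\zeta m$ this is at most $e^{\eta m/3}$ if $\zeta$ is small.

Now consider a regular block, given all the earlier letters of the window. Call a position $i$ *critical* if $|\hat U_i-\frac12|_{\mathbb T}\le\sigma$. At a noncritical position, $X_i=\langle\hat U_i\rangle+\varepsilon_i$. So a block without critical positions is determined.

Otherwise, record the last critical position $i$ of the block. This determines the letters of the block before $i$. Indeed, two candidates differ by an integer vector $v$ with $\|v\|_\infty\le2K$ and $|\sum\vartheta_jv_j|_{\mathbb T}\le2\sigma$. Then $|\sum\alpha_jv_j|_{\mathbb T}\le4\sigma$, which forces $v=0$. There are three possibilities for $X_i-\langle\hat U_i\rangle-\varepsilon_i$, and the later letters of the block are determined.

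A regular block therefore has at most $3b+1$ possibilities. The total is at most

$$|\mathcal V|\,(m+1)\,(6b+2)^{m/b+1}e^{\eta m/3},$$

which is below $e^{\eta m}$ when $b$, and then $m$, are large. $\square$

Two facts from Fourier analysis will be used. For $0<r\le\frac12$, the periodic kernel $T_r(u)=r^{-1}(1-|u|_{\mathbb T}/r)_+$ satisfies

$$\hat T_r(0)=1,\qquad0\le\hat T_r(l)\le1,\qquad\sum_{l\in\mathbb Z}\hat T_r(l)=1/r. \tag{5}$$

For a summable $G:\mathbb Z^m\to\mathbb R$, let $\hat G(l\alpha)=\sum_xG(x)e^{2\pi\mathrm il\alpha\cdot x}$. Under $\Pi$, the variables $l\alpha_j$ modulo $1$ are independent, with densities at most $1+(2|l|a_j)^{-1}$. Parseval's identity gives, for large $m$,

$$\int|\hat G(l\alpha)|^2\,d\Pi\le2\sum_xG(x)^2\qquad\text{whenever }|l|>m^{s+2}. \tag{6}$$

Let $q_*=\max_xq(x)$. For $0<w<1$ put $m(w)=\lceil4\log w/\log q_*\rceil$.

**Lemma 3.** *For every $\eta>0$ there are a constant $C$ and a set $\Theta'$, with $\Pi(\Theta')\ge1-\eta$, having the following property. Let $\theta\in\Theta'$, $y\in\mathbb R$, $0<w<1$ and $\min(p,t-1)\ge m(w)$. For every $\mathcal F_{t-m(w)-1}$-measurable $\xi\ge0$,*

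$$\mathbb P_\theta(|U_t-y|_{\mathbb T}\le w+\xi)\le Cw^{-\eta}(w+\mathbb E_\theta\xi).$$

**Proof of Lemma 3**

Let $m=m(w)$ and $r=q_*^{m/4}\le w$. The claim is trivial for bounded $m$. Apply Lemma 2 with a small $\eta'$ and with $e^{-R}=q_*$, and define

$$G(x)=\min\big\{q_*^m,\ \mathbb P\big(x\in\mathcal L_m(\varepsilon_1,\dots,\varepsilon_m)\big)\big\}.$$

This function does not depend on $\theta$. It satisfies $\sum G\le e^{\eta'm}$ and $\sum G^2\le r^4e^{\eta'm}$. Given $\mathcal F_{t-m-1}$, the probability that $W_t$ equals $x$ and belongs to its list is at most $G(x)$. Moreover,

$$\sup_y\sum_xG(x)T_{2r}(\alpha\cdot x-y)\le3m^{s+2}e^{\eta'm}+\sum_{|l|>m^{s+2}}\hat T_{2r}(l)|\hat G(l\alpha)|.$$

By (5) and (6), the last sum has $\Pi$-mean at most $re^{\eta'm}$. The numbers $r=q_*^{m/4}$ are summable in $m$. By Markov's inequality, after removing a set of arbitrarily small measure, the last sum is at most $e^{\eta'm}$ for all $m$ beyond a fixed rank.

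Since $4rT_{2r}\ge1$ on $[-r,r]$, the set of $x$ for which $\alpha\cdot x$ lies in a given arc of length $2r$ has $G$-mass at most $16rm^{s+2}e^{\eta'm}$. The variable $U_t-\alpha\cdot W_t$ is $\mathcal F_{t-m-1}$-measurable. Covering an arc of length $2(w+\xi)$ by at most $2(w+\xi)/r$ short arcs, we bound the probability in the lemma by

$$q_*^m+32m^{s+2}e^{\eta'm}(w+\mathbb E_\theta\xi).$$

This proves the claim if $\eta'$ is small enough. $\square$

The sets excluded in Lemmas 2 and 3 have arbitrarily small measure. They therefore do not affect conclusions stated w.h.p.

**Proof of Proposition 1**

In (R0) and (R1), we find a set $\mathcal A\subset\mathbb Z^p$, independent of $\theta$, that contains all the lag vectors w.h.p. and satisfies $\mathbb E|\mathcal A|\le Nn^{\eta/2}$.

In (R0), Lemma 1 allows us to take the $\ell^1$-ball of radius $CL$. It has $n^{o(1)}$ points.

In (R1), apply Lemma 2 with $m=p$, an arbitrarily small $\eta'$, and $R$ so large that $ne^{-Rp}\to0$. Take $\mathcal A=\bigcup_{t\le n}\mathcal L_p(\varepsilon_{t-1},\dots,\varepsilon_{t-p})$. It misses a lag vector with probability at most $\eta'+o(1)$, which suffices. Since $\min(1,y)\le y^u$ for $0<u\le1$,

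$$\mathbb E|\mathcal A|\le e^{\eta'p}\sum_{\mathbf e\in\mathbb Z^p}\min\Big(1,n\prod_jq(e_j)\Big)\le e^{\eta'p}\min_un^uS(u)^p=e^{\eta'p}N.$$

For each $x$, integration over $\lambda$ gives $\Pi(|\lambda+\alpha\cdot x-\frac12|_{\mathbb T}\le w)\le Cw$. By independence, the expected number of such $x$ in $\mathcal A$ is at most $CwNn^{\eta/2}$. Markov's inequality concludes.

In (R2) the claim is trivial for $w\ge1$. For $1/n\le w<1$, Lemma 3 with $\xi=0$ bounds the expected number of times $t\le n$ with $D_t\le w$ by $CL+Cn^{1+\eta'}w$. We conclude in the same way. $\square$

For a summable sequence $\delta=(\delta_j)_{0\le j\le p}$, put

$$|\delta|_*=|\delta_0|+\sup_{|z|=1}\Big|\sum_{j\ge1}\delta_jz^j\Big|,\qquad\mathcal D(\delta)=\Big\{t\le n:D_t\le\Big|\delta_0+\sum_{j\ge1}\delta_jX_{t-j}\Big|\Big\}.$$

Adding $\delta$ to the parameter can change the rounded predictor only at times in $\mathcal D(\delta)$.

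**Lemma 4.** *Let $\eta>0$ and let $v=v_n\ge n^{-2}$ be deterministic. Let $\delta$ be a function of $\theta$ alone, with $|\delta|_*\le v$ w.h.p.*

1. *In (R0) and (R1), if $v\le n^{-\eta}/N$, then $\mathcal D(\delta)$ is empty w.h.p.*
2. *In (R2), $|\mathcal D(\delta)|\le CL+vn^{1+\eta}$ w.h.p.*

**Proof of Lemma 4**

Every $|\delta_j|$ is at most $v$. In the first case, the perturbation of $U_t$ is at most $(p+1)L^2v$ on $\Omega_n$, and Proposition 1 gives a count smaller than $1$.

In the second case, take $w=n^{-2}$, $\ m=m(w)\le CL$ and

$$\xi_t=(m+1)L^2v+\Big|\sum_{j>m}\delta_jX_{t-j}\Big|.$$

On $\Omega_n$, $t\in\mathcal D(\delta)$ implies $D_t\le\xi_t$. The series $\sum_{j>m}\delta_jz^j$ is bounded by $(m+1)v$ on the unit circle. By Parseval's identity,

$$\sum_{t\le n}\Big|\sum_{j>m}\delta_jX_{t-j}\Big|^2\le(m+1)^2v^2\sum_{t\le n}X_t^2.$$

Thus $\sum_{t\le n}\mathbb E_\theta\xi_t\le CnvL^3$. Apply Lemma 3 to each $t>m$, and then Markov's inequality. $\square$

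We now prepare the proof of Proposition 2, whose statement is empty in (R0). Until the end of that proof,

$$m=p\ \text{ in (R1)},\qquad m=\lceil5L/H\rceil\ \text{ in (R2)}.$$

Thus $m\asymp L$ and $m\le k$. Put $Q=\lfloor m^{1/(2\gamma)}\rfloor$ and $J=\lceil4\gamma(s+12)\rceil$.

A *dictionary* is a finite subset $\mathcal W$ of some $\mathbb Z^b$ that lies in no affine hyperplane. It defines the set

$$\mathcal G=\{1,\dots,Q\}^{m-bm'}\times\mathcal W^{m'}\subset\mathbb Z^m,\qquad m'=\lfloor(m-J)/b\rfloor.$$

A time $t>m$ is *calm* if $|X_{t-m-j}|\le j\log^2m$ for all $j\ge1$.

**Lemma 5.** *Let $\eta>0$. For $\Pi$-almost every $\theta$ there are a dictionary, not depending on $n$, and numbers $\chi=\chi_n$ such that, for large $n$:*

1. *$\mathbb P_\theta(W_t=x\mid\mathcal F_{t-m-1})\ge\chi$ for every $x\in\mathcal G$ and every calm $t$;*
2. *$|\mathcal G|\min(1,n\chi)\ge Nn^{-\eta}$, and in (R2) also $|\mathcal G|\ge n^4$.*

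**Proof of Lemma 5**

*Tilting the noise.* Let $\beta=\lim m/L$, so that $N=n^{\kappa(\beta)+o(1)}$. Let $u$ attain the minimum in (2), and put

$$\tilde q=q^u/S(u),\qquad h=-\sum\tilde q\log\tilde q,\qquad A=-\sum\tilde q\log q.$$

Then $h=uA+\log S(u)$ and $(\log S)'(u)=-A$. If $u<1$, we have $\beta A=1$ and $\beta h=\kappa(\beta)$. If $u=1$, we have $h=A=H$ and $\beta H\ge1$. In both cases

$$\min\{\beta h,\ 1+\beta(h-A)\}=\kappa(\beta),$$

and $\beta h=5$ in (R2). It is therefore enough to make $m^{-1}\log|\mathcal G|$ at least $h$, and $-m^{-1}\log\chi$ at most $A$, up to arbitrarily small errors. For this purpose we may condition $\tilde q$ on a large interval $[-K_0,K_0]$. Fix an integer $K$ with $\bar aK+a_0+1+K_0\le K$, and then a small $\zeta>0$.

*Constructing the dictionary.* Suppose that $1,\alpha_1,\alpha_2,\dots$ are linearly independent over $\mathbb Q$, as holds almost surely. Choose $\ell$ with $(\max\tilde q)^\ell\le\zeta/4$. Choose $\sigma\in\,]0,\frac14[$ such that $|\sum_{j\le\ell}\alpha_jv_j|_{\mathbb T}>2\sigma$ for all integer vectors with $0<\|v\|_\infty\le2K$.

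Draw $e_1,\dots,e_b$ independently from $\tilde q$, and set

$$y_i=\langle u_i\rangle+e_i,\qquad u_i=\lambda+\sum_{j<i}\alpha_jy_{i-j}.$$

By induction $|y_i|\le K-1$. Call $i$ *critical* if $|u_i-\frac12|_{\mathbb T}\le\sigma$. For $i>\ell$, given the earlier letters, at most one value of $(y_{i-\ell},\dots,y_{i-1})$ makes $i$ critical. So $i$ is critical with probability at most $\zeta/4$.

By Markov's inequality and the law of large numbers, for large $b$ the following event has probability at least $\frac12$: there are at most $\zeta b$ critical positions, and

$$\prod_i\tilde q(e_i)\le e^{-b(h-\zeta)},\qquad\prod_iq(e_i)\ge e^{-b(A+\zeta)}.$$

This event produces at least $\frac12e^{b(h-\zeta)}$ different words $y$. Choose one of them, and add the $b$ words obtained by raising one of its letters by $1$. All these words, written backwards, form a dictionary $\mathcal W$. For large $b$ and $m$ we have $|\mathcal G|\ge e^{m(h-2\zeta)}$.

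*Writing a word of $\mathcal G$.* Let $t$ be calm. At the $i$-th position of the window, in chronological order, the observations before the window contribute at most

$$\log^2m\sum_{j\ge i}ja_j\le Ci^{2-s}\log^2m$$

to the predictor. This is at most $\sigma/2$ outside the first $(\log m)^C$ blocks. By the lower bound on $q$, any prescribed dictionary words in those first blocks have probability $e^{-o(m)}$. The boundedly many final letters, which are at most $Q$, have probability at least $\exp(-CQ^\gamma)=e^{-o(m)}$.

Consider any other block. At its $i$-th position, the earlier blocks contribute at most $K\sum_{j\ge i}a_j$ to the predictor. A raised letter at position $i_0<i$ contributes at most $a_{i-i_0}$. So the actual predictor is within $\sigma$ of $u_i$, except at a number of positions that is bounded independently of $b$.

For large $b$, the noise needed to write the block therefore equals $e_i$ at all but $2\zeta b$ positions. At those positions it is bounded by $2K$. The block has conditional probability at least

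$$e^{-b(A+\zeta)}\Big(\min_{|x|\le2K}q(x)\Big)^{2\zeta b}.$$

We may thus take $\chi=e^{-m(A+C_K\zeta)}$, where $C_K$ does not depend on $\zeta$. $\square$

There are countably many dictionaries. Making each choice above according to a fixed enumeration gives a dictionary that depends measurably on $\theta$.

**Lemma 6.** *Fix a dictionary and a deterministic $r=r_n\in\,]0,\frac14[$. Let $(P_y)$ be the following property of $\theta$: for every $\phi(x)=d_0+\sum_{j=1}^md_jx_j$ with $\sum_{j=0}^md_j^2=1$, at least $rm^{-5}|\mathcal G|$ points $x\in\mathcal G$ satisfy one of*

$$\lambda+\alpha\cdot x\in\,]y-2r,y[\,+\mathbb Z\ \text{ and }\ \phi(x)\ge m^{-4},$$

$$\lambda+\alpha\cdot x\in\,]y,y+2r[\,+\mathbb Z\ \text{ and }\ \phi(x)\le-m^{-4}.$$

*If $r|\mathcal G|\ge m^{20}$, then $(P_{1/2})$ holds w.h.p. If $r^2|\mathcal G|\ge m^{20}$, then w.h.p. $(P_y)$ holds for all real $y$.*

**Proof of Lemma 6**

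Let $\mu$ be the uniform law on $\mathcal G$. For large $m$, all coordinates are bounded by $\sqrt m$. Put $x_0=1$, let $f(x)=x_ix_j$ with $0\le i,j\le m$, and let $G=f\mu$. Then

$$\sum_xG(x)T_r(\lambda+\alpha\cdot x-y')-\mu(f)=\sum_{l\ne0}\hat T_r(l)e^{2\pi\mathrm il(\lambda-y')}\hat G(l\alpha). \tag{7}$$

For $l\ne0$, the vector $(l\alpha_1,\dots,l\alpha_J)$ modulo $1$ has a density bounded by a constant. Parseval's identity in these $J$ variables gives $\int|\hat G(l\alpha)|^2d\Pi\le Cm^2Q^{-J}$. Hence the sum of the absolute values of the terms with $|l|\le m^{s+2}$ has mean at most $Cm^{s+3}Q^{-J/2}\le Cm^{-9}$.

For the other terms we use (5), (6) and $\sum G^2\le m^2/|\mathcal G|$. The sum of their absolute values has mean at most $Cm/(r|\mathcal G|^{1/2})$. For a fixed $y'$, Parseval's identity in $\lambda$ bounds the mean square of their sum by $Cm^2/(r|\mathcal G|)$.

Now use Markov's inequality and a union bound over the $(m+1)^2$ functions $f$. W.h.p. all the quantities (7) are at most $m^{-5}$ in absolute value. This holds at $y'=\frac12\pm r$ under the first hypothesis, and at every $y'$ under the second.

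Define the measures $\mu_\pm(x)=\mu(x)T_r(\lambda+\alpha\cdot x-(y\pm r))$. They have mass at most $2$, and

$$|\mu_\pm(\phi)-\mu(\phi)|\le2m^{-4},\qquad|\mu_\pm(\phi^2)-\mu(\phi^2)|\le2m^{-4}.$$

The covariance matrix of $\mu$ is block diagonal. It is bounded below by $cI$, because $\mathcal W$ lies in no affine hyperplane. The mean of $\mu$ has Euclidean norm at most $m$. If $\sum_{j\ge1}d_j^2\ge(4m)^{-2}$, the variance of $\phi$ is at least $cm^{-2}$. Otherwise $|\mu(\phi)|\ge\frac14$. In both cases $\mu(\phi^2)\ge cm^{-2}$.

Since $|\phi|\le2m$, it follows that $\mu_\pm(|\phi|)\ge cm^{-3}$. Therefore

$$\mu_-(\phi^+)+\mu_+(\phi^-)=\tfrac12\big\{\mu_-(|\phi|)+\mu_+(|\phi|)+\mu_-(\phi)-\mu_+(\phi)\big\}\ge cm^{-3}.$$

Using $|\phi|\le2m$ again, we get $\mu_-(\phi\ge m^{-4})+\mu_+(\phi\le-m^{-4})\ge cm^{-4}$. The measures $\mu_\pm$ are carried by the two arcs in the statement, and $\mu_\pm\le\mu/r$. This proves $(P_y)$. $\square$

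Lemma 6 controls only the intercept and the $m$ most recent lags. The next lemma handles the remaining ones.

**Lemma 7.** *In (R2), let $\mathcal N\subset\mathbb R^{k+1}$ be a deterministic set of at most $n^{Ck}$ vectors. Then w.h.p., for every $\delta\in\mathcal N$, at least $2n/L$ times $t\in\,]2k,n]$ satisfy $|\delta\cdot Z_t|\ge\|\delta\|L^{-3}$.*

**Proof of Lemma 7**

Write $\delta'=(\delta_1,\dots,\delta_k)$. If $\|\delta'\|_2\le\|\delta\|/(4L^2)$, then on $\Omega_n$ the intercept dominates and $|\delta\cdot Z_t|\ge\|\delta\|/2$ for all $t\le n$. We consider the other vectors.

*Bad sites.* Take $\theta$ in the set of Lemma 3, with $\eta'$ so small that $(s-1)(1-\eta')>1$. Fix a large integer $g$. Put $\tau_l=\sum_{j\ge l}a_j$ and $\alpha_0=0$. For $i>k$, let $F_i$ be the event that one of the following occurs:

- $|\varepsilon_v|>g$ for some $i\le v<i+g$;
- $|U_{i+l}+d\,\alpha_{l\bmod g}-\frac12|_{\mathbb T}\le\tau_l$ for some $g\le l\le k$ and some $d\in\{-1,0,1\}$.

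For $l\le k$ we have $m(\tau_l)\le CL\le k$, so Lemma 3 applies. It gives

$$\mathbb P_\theta(F_i)\le\zeta_g:=g\,\mathbb P(|\varepsilon_1|>g)+C\sum_{l\ge g}\tau_l^{1-\eta'},$$

and $\zeta_g\to0$ as $g\to\infty$. Let $F_i^*=\sup_v\mathbb P_\theta(F_i\mid\mathcal F_v)$. Doob's inequality gives $\mathbb E_\theta F_i^*\le2\sqrt{\zeta_g}$. So, with probability at least $1-16\sqrt{\zeta_g}$,

$$\sum_{k<i\le n}F_i^*\le n/8. \tag{8}$$

This event does not involve $\delta$.

*Conditionally independent parities.* Choose a residue class $\mathcal J\subset\{1,\dots,k\}$ modulo $g$ with $V=\sum_{j\in\mathcal J}\delta_j^2\ge\|\delta'\|_2^2/g$. Fix $t>2k$, and call the times $t-j$, $j\in\mathcal J$, *sites*. Condition on $\lfloor X_i/2\rfloor$ at the sites and on $X_v$ at all the other times $v<t$. The parities at the sites then have a law proportional to

$$\prod_{v=1}^{t-1}q(X_v-\langle U_v\rangle). \tag{9}$$

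For each $v<t$ in turn, inspect the parities at the sites $i\le v-g$, from the most recent backwards. Stop as soon as $\langle U_v\rangle$ no longer depends on the earlier sites, for both values of the parity at the site in $]v-g,v]$, if there is one. This may happen before any inspection.

The procedure is a decision tree, so it partitions the cube of parities into subcubes. On each subcube, every factor of (9) depends on at most one uninspected parity. The uninspected parities are therefore conditionally independent.

Suppose that site $i$ is inspected for time $v=i+l$. Then a threshold lies within $\tau_l$ of $U_v+d\,\alpha_{l\bmod g}$ for some $d\in\{-1,0,1\}$, so $F_i$ occurs.

Suppose instead that $F_i$ does not occur. Then site $i$ is uninspected. The odds of its parity are a product of at most $g$ ratios $q(\varepsilon_v+d_v)/q(\varepsilon_v)$, with $|\varepsilon_v|\le g$ and $|d_v|\le1$. So both parities have conditional probability at least some $c_g>0$.

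On a given subcube, let $I$ be the set of uninspected sites where both parities have probability at least $c_g$. Given the other parities, $\delta\cdot Z_t$ is a constant plus a weighted sum of independent Bernoulli variables indexed by $I$. Its second moment is at least $\frac12c_g\sum_{i\in I}\delta_{t-i}^2$. Its fourth moment is at most $C_g$ times the square of its second moment. By the Paley–Zygmund inequality, on every subcube with $\sum_{i\in I}\delta_{t-i}^2\ge V/2$, the event

$$E_t=\{|\delta\cdot Z_t|\ge c_g'\|\delta'\|_2\}$$

has conditional probability at least $c_g'$, for some $c_g'>0$. Since $I$ contains every site where $F_i$ does not occur, Markov's inequality gives

$$\mathbb P_\theta(E_t\mid\mathcal F_{t-k-1})\ge c_g'\Big(1-\frac2V\sum_{j\in\mathcal J}\delta_j^2F_{t-j}^*\Big).$$

*Summation.* On the event (8), these conditional probabilities sum over $2k<t\le n$ to at least $c_g'n/2$, for every $\delta$. Apply Azuma's inequality to $\mathbb 1_{E_t}-\mathbb P_\theta(E_t\mid\mathcal F_{t-k-1})$ along each residue class of $t$ modulo $k$. The total deviation exceeds $c_g'n/4$ with probability at most $2ke^{-cn/k}$. Since $k\le n^{2/5}$, a union bound over $\mathcal N$ applies.

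For large $n$ we have $c_g'n/4\ge2n/L$ and $c_g'\|\delta'\|_2\ge\|\delta\|L^{-3}$. So the conclusion fails with probability at most $\eta'+16\sqrt{\zeta_g}+o(1)$. Let $g\to\infty$, and then $\eta'\to0$. $\square$

**Proof of Proposition 2**

Both properties persist when $\delta$ is multiplied by a number larger than $1$. We may therefore assume $\|\delta\|=\rho$. Let $\mathcal N$ be an $n^{-3}$-net of this sphere, with at most $n^{Ck}$ points, and put $r=\rho m^{-11}$.

Take the dictionary of Lemma 5 with $\eta/2$ in place of $\eta$. Then $r|\mathcal G|\ge m^{20}$, and in (R2) also $r^2|\mathcal G|\ge m^{20}$. Lemma 6 applies to each of the countably many dictionaries that occur. Its conclusion therefore holds w.h.p. for the dictionary selected by $\theta$.

Fix $\delta\in\mathcal N$. Write $\delta\cdot Z_t=\rho_t\phi_t(W_t)$, where $\rho_t\ge0$ and $\phi_t$ is affine with a unit coefficient vector. Both are $\mathcal F_{t-m-1}$-measurable. Call $t>m$ *favourable* if it is calm and $\rho_t\ge\rho m^{-6}$.

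In (R1) we always have $\rho_t\ge\rho$. In (R2), we have $|\delta\cdot Z_t|\le\rho_t\sqrt{m+1}\,L^2$ on $\Omega_n$, so the times given by Lemma 7 satisfy $\rho_t\ge\rho m^{-6}$. By Lemma 1, a time fails to be calm with probability at most $Ce^{-c\log^2m}=o(1/L)$. Hence w.h.p. every $\delta\in\mathcal N$ has at least $n/L$ favourable times. At least $n/(mL)$ of them lie in one residue class modulo $m$.

The variable $y=\frac12-\sum_{m<j\le k}\alpha_jX_{t-j}$ is $\mathcal F_{t-m-1}$-measurable, and it equals $\frac12$ in (R1). Property $(P_y)$, applied to $\phi_t$, gives a set $\mathcal G_t\subset\mathcal G$ of at least $\nu=rm^{-5}|\mathcal G|$ words. Suppose that $t$ is favourable and $W_t\in\mathcal G_t$. Then $|\delta\cdot Z_t|\ge mr$, and a threshold lies at a positive distance less than $2r$ from $\theta^{(k)}\cdot Z_t$, on the side to which $\delta\cdot Z_t$ points.

Within a fixed residue class, call a favourable time a *success* if $W_t\in\mathcal G_t$ and $W_t$ differs from the words of the earlier successes. By Lemma 5, as long as there have been fewer than $\nu/2$ successes, each favourable time is a success with conditional probability at least $\nu\chi/2$. Put

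$$\nu'=\frac\nu4\min\Big(1,\frac{n\chi}{mL}\Big)\ge\rho Nn^{-\eta}\ge kn^\eta.$$

By comparison with a binomial variable, the probability that the class has at least $n/(mL)$ favourable times but fewer than $\nu'$ successes is at most $e^{-\nu'/4}$. A union bound over the $m$ classes and over $\mathcal N$ applies.

Different successes have different vectors $Z_t$. The required properties depend on $t$ only through $Z_t$, so each success can be replaced by the corresponding time in $\mathcal T$.

Finally, on $\Omega_n$, moving $\delta$ by $n^{-3}$ changes $\delta\cdot Z_t$ by at most $2\sqrt kL^2n^{-3}\le r$. The sign of $\delta\cdot Z_t$ is unchanged, and its modulus remains larger than both $4r$ and $\rho n^{-\eta}$. This extends the result from $\mathcal N$ to the sphere. $\square$

For $\vartheta\in\Theta_k$, put $\Delta_t(\vartheta)=\langle\vartheta\cdot Z_t\rangle-\langle U_t\rangle$.

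**Lemma 8.** *Let all sums run over $\{1,\dots,n\}$, or let them all run over $\mathcal T$. W.h.p., for all $\vartheta,\vartheta'\in\Gamma$ such that the residual sum of squares of $\vartheta$ is at most that of $\vartheta'$,*

$$\sum\Delta_t(\vartheta)^2\le3\sum\Delta_t(\vartheta')^2+4kL^4.$$

*If $p=n^{o(1)}$, the same holds on $\Theta_k$, with $n^{o(1)}$ in place of $4kL^4$.*

**Proof of Lemma 8**

The variables $\Delta_t(\vartheta)$ and $\mathbb 1_{t\in\mathcal T}$ are predictable. On $\Omega_n$ we have $|\Delta_t|\le CL^2$, so we may truncate $\Delta_t$ at this level. The noise is centered, so $\mathbb Ee^{y\varepsilon_t}\le e^{Cy^2}$ for small $|y|$. With $z=c/L^2$, successive conditioning gives

$$\mathbb E_\theta\exp\Big(z\sum\big(\pm2\varepsilon_t\Delta_t-\tfrac12\Delta_t^2\big)\Big)\le1.$$

Since $|\Gamma|\le e^{CkL}$, w.h.p. $|2\sum\varepsilon_t\Delta_t|\le\frac12\sum\Delta_t^2+kL^4$ on all of $\Gamma$. The residual sum of squares equals $\sum\varepsilon_t^2-2\sum\varepsilon_t\Delta_t+\sum\Delta_t^2$, and the first claim follows.

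For the second claim, restrict the functions $x\mapsto\langle\vartheta\cdot(1,x)\rangle$ to the integer points of $[-L^2,L^2]^p$. Each restriction is determined by the face containing $\vartheta$ in an arrangement of $M\le CL^2(3L^2)^p$ hyperplanes. There are at most $(2M+1)^{p+1}=\exp(n^{o(1)})$ faces. We take the union bound over these faces instead of $\Gamma$. $\square$

We also need an elementary form of the inequality of Salem & Zygmund [14]. If $\delta_1,\dots,\delta_n$ are independent and centered, with $|\delta_j|\le b_j$, then with probability tending to $1$,

$$\sup_{|z|=1}\Big|\sum_{j\le n}\delta_jz^j\Big|\le L\Big(\sum_jb_j^2\Big)^{1/2}. \tag{10}$$

Indeed, Hoeffding's inequality controls the polynomial at the $n^2$-th roots of unity, and its derivative on the circle is at most $n^{3/2}(\sum b_j^2)^{1/2}$.

**Proof of Theorem 1**

In (R0) the claim holds because $\Theta$ is bounded and $N=n^{o(1)}$. In the other regimes, take $\eta$ small. Let $\vartheta^\circ\in\Gamma$ be obtained by rounding $\theta^{(k)}$ towards zero. Let $\delta$ be either $\vartheta^\circ-\theta^{(p)}$ or $\theta^{(k)}-\theta^{(p)}$.

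If $p=k$, then $|\delta|_*\le n^{-2}$. If $p>k$, then $k^{1/2-s}\le Ck/n$. In that case (10) and $\sum_{j>n}a_j\le C/n$ give $|\delta|_*\le CLk/n$ w.h.p. By Lemma 4, in both cases $|\mathcal D(\delta)|\le kn^{\eta/2}$ w.h.p.

On $\Omega_n$ we have $|\Delta_t|\le CL^2$. Lemma 8, with $\vartheta'=\vartheta^\circ$, then gives w.h.p.

$$\sum_{t\le n}\Delta_t(\hat\theta_n)^2+\sum_{t\le n}\Delta_t(\theta^{(k)})^2<kn^\eta.$$

So the rounded predictors of $\hat\theta_n$ and $\theta^{(k)}$ differ at fewer than $kn^\eta$ times. Proposition 2, with $\rho=n^{2\eta}k/N$, shows that $\|\hat\theta_n-\theta^{(k)}\|<\rho$.

When $p>k$, we also have $\|\alpha^{(p)}-\alpha^{(k)}\|_2\le Ck^{1/2-s}\le Ck/n$. Since $\eta$ is arbitrary, the first assertion is proved. The second follows in the same way from the last part of Lemma 8. $\square$

**Proof of Theorem 2**

We may assume $\eta<1$. Put $h=n^{-\eta/2}\sqrt k/N$. Then $h\le\min_{1\le j\le k}a_j$ for large $n$. In (R2) this follows from $k^{s+1/2}\le n$, and in the other regimes from $k\le CL$.

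For $1\le j\le k$, divide $[-a_j,a_j]$ into equal intervals of length between $h$ and $2h$. Obtain $\theta'$ from $\theta$ by moving each of $\alpha_1,\dots,\alpha_k$ to the centre of its interval. The coordinates of $\delta=\theta'-\theta$ are independent, centered and bounded by $h$. By (10), w.h.p.

$$|\delta|_*\le Lh\sqrt k=Ln^{-\eta/2}k/N.$$

Let $\Lambda$ be the likelihood ratio of the sample under $\mathbb P_\theta$ with respect to $\mathbb P_{\theta'}$. We claim that $\Lambda\le e^k$ w.h.p.

In (R0) and (R1), Lemma 4 shows that $\mathcal D(\delta)$ is empty w.h.p., and then $\Lambda=1$.

In (R2), Lemma 4 gives a deterministic $k'=o(k)$ such that $|\mathcal D(\delta)|\le k'$ w.h.p. On $\Omega_n$ the two linear predictors differ by at most $khL^2<1$. So the rounded predictors differ by at most $1$, and

$$\log\Lambda\le C\sum_{t\in\mathcal D(\delta)}(2+|\varepsilon_t|)^\gamma.$$

Membership in $\mathcal D(\delta)$ is predictable under $\mathbb P_\theta$. The sum over the first $k'$ elements of $\mathcal D(\delta)$ therefore has mean $O(k')$, and the claim follows from Markov's inequality.

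Put $\rho=n^{-\eta}k/N=n^{-\eta/2}h\sqrt k$. By a change of measure,

$$\mathbb P\big(\|\tilde\alpha_n-\alpha^{(p)}\|_2\le\rho\big)\le o(1)+e^k\int\mathbb P_{\theta'}\big(\|\tilde\alpha_n-\alpha^{(p)}\|_2\le\rho\big)\,\Pi(d\theta).$$

In the integral, condition on $\theta'$. The vector $(\alpha_1,\dots,\alpha_k)$ is then independent of the sample and uniform on a box of volume at least $h^k$. A Euclidean ball of radius $\rho$ in $\mathbb R^k$ has volume at most $(C\rho/\sqrt k)^k$. The last term is therefore at most $(Cn^{-\eta/2})^k$, which tends to $0$. $\square$

**Proof of Theorem 3**

Regime (R0) is again trivial. Otherwise $k=p=n^{o(1)}$, and we write $\theta$ for $\theta^{(p)}$. The norms $\|\cdot\|$ and $\|\cdot\|_2$ differ by a factor $n^{o(1)}$. On $\Omega_n$ we have $|\delta\cdot Z_t|\le n^{o(1)}\|\delta\|$.

Call *band* any set $\{t\in\mathcal T:|\vartheta\cdot Z_t-\frac12|_{\mathbb T}\le2^{-i}\}$ with $\vartheta\in\Gamma$ and $0\le i\le\lceil\log_2n\rceil$. Fix a small $\eta>0$. The following three statements hold w.h.p.

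(a) For all $w\in[1/N,2]$, at most $wNn^\eta$ times $t\in\mathcal T$ satisfy $D_t\le w$.

(b) Every $\delta$ with $\|\delta\|\ge n^{3\eta}/N$ crosses at $\min(1,\|\delta\|)Nn^{-\eta}$ or more times $t\in\mathcal T$ with $|\delta\cdot Z_t|\ge\|\delta\|n^{-\eta}$.

(c) For every band $B$ and every $\delta$, $\ |\sum_{t\in B}\varepsilon_t\,\delta\cdot Z_t|\le\|\delta\|n^\eta(|B|+1)^{1/2}$.

For (a) and (b), apply Propositions 1 and 2 with $\eta/2$ at finitely many scales in geometric progression of ratio $n^{\eta/2}$, and use monotonicity.

For (c), note that membership in a fixed band is predictable. After truncating $Z_t$ at $L^2$, each coordinate of $\sum_B\varepsilon_tZ_t$ is a martingale with subexponential increments of size $O(L^2)$. Apply Bernstein's inequality to its first $j$ terms, for each $j\le n$. The union bound is over $\exp(n^{o(1)})$ choices.

Put $w_i=2^{-i}$. We show by induction that

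$$\|\vartheta_i-\theta\|\le2w_in^{-\eta}\qquad\text{as long as }w_i\ge n^{10\eta}/N. \tag{11}$$

The bound for $i-1$ implies

$$\{t\in\mathcal T:D_t\le w_i/2\}\subset B_i\subset\{t\in\mathcal T:D_t\le2w_i\}.$$

These inclusions are trivially true for $i=0$. Let $\|\delta\|=\rho=w_in^{-\eta}$. We have

$$\Phi_{B_i}(\theta+\delta)-\Phi_{B_i}(\theta)=\sum_{t\in B_i}\int_{U_t}^{U_t+\delta\cdot Z_t}\big(\langle v\rangle-\langle U_t\rangle\big)\,dv-\sum_{t\in B_i}\varepsilon_t\,\delta\cdot Z_t.$$

Every integral is nonnegative. At a crossing time $t\in\mathcal T$ the integral is at least $|\delta\cdot Z_t|/2$, and $D_t\le w_i/2$, so that $t\in B_i$. By (a), (b) and (c), the difference is at least

$$\tfrac12\rho^2Nn^{-2\eta}-\rho n^\eta(3w_iNn^\eta)^{1/2}.$$

This is positive because $w_iN\ge n^{10\eta}$. By convexity, every minimizer of $\Phi_{B_i}$ over $\Theta_k$ lies within $\rho$ of $\theta$. Rounding to $\Gamma$ adds less than $\rho$, which proves (11).

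Take the last index $i$ covered by (11). Then $w_i<2n^{10\eta}/N$, and $|(\vartheta_i-\theta)\cdot Z_t|<w_i$ for all $t\le n$. By (a), $\sum_{\mathcal T}\Delta_t(\vartheta_i)^2\le2n^{11\eta}$. By Lemma 8, $\sum_{\mathcal T}\Delta_t(\check\theta_n)^2<n^{12\eta}$. By (b), $\|\check\theta_n-\theta\|\le n^{13\eta}/N$. Since $\eta$ is arbitrarily small, the theorem follows. $\square$
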